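\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\klin}{\kappa_{\rm lin}}
\newenvironment{statement}[1]{\begin{quotation}\noindent{\bf #1.}\em}{\end{quotation}}

\title{The Worst-Case Gain Margin of a Static Negative Feedback\\ around Monotone I/O Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
This note determines how much gain a bounded, locally Lipschitz, anti-monotone
static feedback tolerates when it is placed, with any constant delay, around any
stable continuous-time monotone system with a given bound on its incremental
peak-to-peak gain. The margin is expressed through the modulus of continuity of
the feedback. It lies between the value given by the monotone small-gain theorem
and twice that value, and the factor two cannot be lowered.
\end{abstract}

\section*{Introduction}

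Global convergence in a negative feedback loop can often be proved by recognizing
it as a loop around a monotone system, see e.g.\ \cite{AS03,ES,ESS}. We consider
a finite-dimensional plant, closed by a static feedback with a constant delay
$r\ge0$:
\begin{equation}\label{loop}
\dot x=f(x,u),\quad y=H(x),\qquad u(t)=g(y(t-r)).
\end{equation}
The plant is monotone, $g$ reverses order, and the origin is a steady state.
In~\cite{remark}, Sontag derives the small-gain theorem for such loops from the
extended system
\begin{equation}\label{ext}
\dot x=f(x,h(z)),\quad \dot z=f(z,h(x)),\qquad h=g\circ H,
\end{equation}
which is monotone. The resulting test asks that the second iterate of the
steady-state characteristic of the loop have only one fixed point. The test is
not necessary for convergence, and \cite{remark} attributes the gap to the fact
that it covers all delays at once.

The literature on this test goes in two directions:
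\begin{itemize}
\item
{\em Sufficient conditions.} The test extends to infinite-dimensional systems
and to time-varying delays \cite{ES,ESS,AS08}. Related small-gain theorems, for
amplitudes of oscillation~\cite{cauchy} and for networks~\cite{DRW}, ask that a
loop gain be contracting at every amplitude.
\item
{\em Converses.} For scalar, cyclic and tridiagonal systems, suitable delays
produce periodic orbits if the fixed point of the characteristic is linearly
unstable \cite{MPN,enciso,AS08}. Enciso~\cite{enciso} deduces that the test is
sharp for cyclic systems with negative Schwarzian derivative.
\end{itemize}

We ask the following question. Suppose that $g$ is known, that the plant is only
known to be monotone and stable with incremental gain at most $\kappa$, and that
we do insist on all constant delays. {\em Is any gap left, and if so, how large
is it?}

We answer this for bounded, locally Lipschitz $g$ and any number of channels,
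ordered coordinatewise. For one channel, the small-gain theorem guarantees
convergence for $\kappa$ below
\begin{equation}\label{k0}
\kappa_0=\inf\,\max\left\{\frac{q}{g(p)},\ \frac{p}{g(q)}\right\},
\end{equation}
where the infimum is over $p<0<q$ with $g(p)>0>g(q)$. We show that the true
threshold is
\begin{equation}\label{kstar}
\kappa_*=\inf\,\max\left\{\frac{q}{g(p)},\ \frac{p}{g(q)},\
\sup_{0<\delta\le q-p}\frac{\delta}{\Omega_{[p,q]}(\delta)}\right\},
\end{equation}
where $\Omega_{[p,q]}$ is the modulus of continuity of $g$ on $[p,q]$. Below
$\kappa_*$, all solutions converge, for every plant and every constant delay.
Above it, some plant has a nonconstant periodic orbit, even with no delay.
For any number of channels, $\kappa_0\le\kappa_*\le2\kappa_0$. A continuous
version of rounding to the nearest integer has $\kappa_*=1$, although $\kappa_0$
is as close to $1/2$ as we like. We also show that one-channel linear plants, if
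distributed delays are allowed, already oscillate at gains above $2\kappa_0$.

The extra term in~(\ref{kstar}) has a simple origin. The extended system compares
two arbitrary copies of the plant. We compare a solution with its own time
translates. As the shift grows from zero, the distance between the two passes
through every value below the amplitude of the oscillation. Contraction at a
{\em single\/} one of these scales therefore rules the oscillation out. Most of
the work lies in showing that there is no further obstruction.

Comparing a solution with its translates is the idea of the sliding
method~\cite{BN} and of modulus of continuity estimates for parabolic
equations~\cite{AC}. Building a destabilizing system around a prescribed signal
is the usual route to converse small-gain theorems~\cite{DO}. Our construction
uses McShane's extension formula~\cite{McS}, and linear dynamics followed by a
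static readout, as in~\cite{BC}. Examples in which a cycle of the characteristic
produces no oscillation go back, we believe, to Ivanov and Sharkovsky~\cite{IS},
for a first-order equation with piecewise constant feedback. We claim no novelty
for the mere existence of such examples.

\section*{Definitions and Assumptions}

Inputs and outputs take values in $\R^m$. Inequalities between vectors of $\R^m$,
as well as $|\cdot|$, maxima, suprema and the positive part $(\cdot)^+$, are
understood coordinatewise. The state space $\R^n$ may be ordered by any proper
cone.

The {\em feedback\/} $g:\R^m\to\R^m$ is fixed throughout. It is bounded, locally
Lipschitz and anti-monotone ($a\le b$ implies $g(a)\ge g(b)$), and $g(0)=0$.

A {\em plant\/} is a system $\dot x=f(x,u)$, $y=H(x)$, with $f$ and $H$ locally
Lipschitz, $f(0,0)=0$ and $H(0)=0$. We require it to be i/o monotone: ordered
initial states and inputs give ordered states and outputs. We also require it to
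be stable: bounded inputs give solutions that exist and are bounded for $t\ge0$,
and the origin is globally asymptotically stable for $u\equiv0$. Since $g$ is
bounded, all solutions of~(\ref{loop}) are then bounded for $t\ge 0$.

Let $K$ be a nonnegative $m\times m$ matrix. The plant {\em has gain $K$\/} if
any two of its trajectories satisfy
\begin{equation}\label{gain}
|y(t)-y'(t)|\le\beta\bigl(\|x(0)\|+\|x'(0)\|,t\bigr)+K\sup_{[0,t]}|u-u'|,
\end{equation}
for some $\R^m$-valued function $\beta$ that is nondecreasing in its first
argument and tends to zero as $t\to\infty$. A linear plant $\dot x=Ax+Bu$,
$y=Cx$, with $A$ quasi-monotone and Hurwitz and $B,C$ monotone, has gain
\[
K=\int_0^\infty Ce^{tA}B\,dt=-CA^{-1}B.
\]
For this plant, the steady states of~(\ref{ext}) correspond to the solutions of
$k(k(y))=y$, where $k(y)=Kg(y)$. The {\em small-gain condition\/} for $K$ is that
$y=0$ be the only solution.

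A {\em box\/} is a set $J=[p,q]=\{a\in\R^m: p\le a\le q\}$ with $p\le q$. We
always write $L=q-p$. For a vector $\delta\ge0$, let
\[
\Omega_J(\delta)=\max\bigl\{|g(a)-g(b)|:\ a,b\in J,\ |a-b|\le\delta\bigr\}.
\]
This is nondecreasing in $\delta$, and equals $g(p)-g(q)$ when $\delta\ge L$.
Subdividing segments gives $\Omega_J(l\delta)\le l\,\Omega_J(\delta)$ for
positive integers $l$. Taking $l=\lceil1/\theta\rceil$, we obtain
\begin{equation}\label{ray}
L\le K\Omega_J(L)\quad\Longrightarrow\quad
\theta L\le(1+\theta)K\Omega_J(\theta L)\quad\mbox{for }0\le\theta\le1.
\end{equation}

We call $J$ {\em $K$-admissible\/} if it satisfies the following two conditions,
one on its endpoints and one on a path:
\begin{itemize}
\item[(E)] $q\le K\,(g(p))^+$ and $-p\le K\,(-g(q))^+$.
\item[(P)] There is a continuous nondecreasing path from $0$ to $L$ in $\R^m$,
all of whose points $\delta$ satisfy $\delta\le K\Omega_J(\delta)$.
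\end{itemize}
The box $\{0\}$ is always admissible. We will see that (E) alone, required to
have no other solution, is the small-gain condition.

\section*{The Main Result}

Admissible boxes are, up to an arbitrarily small increase in gain, exactly the
ranges of the sustained motions of the loop.

\begin{statement}{Theorem 1}
{\rm(a)} Consider~(\ref{loop}) with a plant of gain $K$ and a constant delay
$r\ge0$. For every solution defined and bounded on all of $\R$, the box
$[\inf y,\sup y]$ is $K$-admissible. If $\{0\}$ is the only $K$-admissible box,
then all solutions converge to zero.

{\rm(b)} Let $J$ be $K$-admissible and let $\lambda>1$. Then there is a plant of
gain $\lambda K$, with $f$ linear and $H$ globally Lipschitz, for
which~(\ref{loop}) with $r=0$ has a periodic solution with $[\min y,\max y]=J$.
(It is a steady state when $J$ is a point.)
\end{statement}

We begin with~(a). Any two trajectories of the plant that are bounded on $\R$
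satisfy
\begin{equation}\label{onesided}
\sup_\R\,(y-y')\le K\sup_\R\,(u-u')^+.
\end{equation}
To see this, start a third trajectory at time $t_0$ from the state $x(t_0)$, with
input $\max(u,u')$. Its output lies above $y$, by monotonicity. Compare it with
$y'$ using~(\ref{gain}), and let $t_0\to-\infty$.

Now take a bounded solution of~(\ref{loop}) on $\R$, and put
$J=[p,q]=[\inf y,\sup y]$. Then $g(q)\le u\le g(p)$. Applying~(\ref{onesided}) to
this trajectory and the zero trajectory, in both orders, gives~(E). Next, let
\[
\delta(s)=\sup\{|y(t)-y(t')|:\ |t-t'|\le s\}.
\]
Since $y$ is uniformly continuous, $\delta$ is continuous. It is nondecreasing,
$\delta(0)=0$, and $\delta(s)\to L$ as $s\to\infty$. A translate of the
trajectory by at most $s$ is again a trajectory, and its input differs from $u$
by at most $\Omega_J(\delta(s))$. So (\ref{onesided}) gives
\[
\delta(s)\le K\Omega_J(\delta(s)),
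\]
and in the limit $L\le K\Omega_J(L)$. Thus $\delta$, parametrized by
$[0,\infty]$, is a path as in~(P).

Suppose that $\{0\}$ is the only admissible box. Every bounded solution on $\R$
then has $y\equiv0$, hence $u\equiv0$, hence $x\equiv0$ by global asymptotic
stability. The omega-limit set of any solution is nonempty and consists of such
solutions. This proves~(a).

For~(b), we first construct the oscillation, and then a plant that sustains it.

\subsection*{Constructing the Signal}

We need a signal whose increments, at every lag, are dominated by those of its
image under $g$.

\begin{statement}{Lemma}
Let $J$ satisfy {\rm(P)} and let $\mu>1$. There are an even $T$-periodic
Lipschitz function $\phi$ with $[\min\phi,\max\phi]=J$, a number
$s_0\in(0,T/2]$, and a nondecreasing function $\rho:[0,\infty)\to\R^m$ with the
following properties. The function $\rho$ is linear on $[0,s_0]$, with
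$\rho(0)=0$ and with $\rho_i(s_0)>0$ whenever $L_i>0$. If $\psi=g\circ\phi$ and
$M(s)=\max_t\,(\psi(t+s)-\psi(t))$, then
\begin{equation}\label{signal}
|\phi(t+s)-\phi(t)|\le\rho(|s|)\le\mu KM(s)
\qquad\mbox{for all $t$ and }|s|\le T/2.
\end{equation}
\end{statement}

If $L=0$, take $\phi\equiv p$ and $\rho\equiv0$. Otherwise, call a coordinate $i$
{\em active\/} if $L_i>0$. The other coordinates of the paths below are zero.
Write $\Omega=\Omega_J$, and choose $\varepsilon\in(0,1)$ so that
$\alpha=1+\varepsilon$ satisfies $\alpha^4\le\mu$.

{\em Step 1: a concave path.}
By~(\ref{ray}), each point $d$ of the segment from $0$ to $\varepsilon L$
satisfies $d\le\alpha K\Omega(d)$. As $\Omega$ is nondecreasing, so does
$d=\max(\varepsilon L,\delta)$ for each $\delta$ on the path given by~(P). These
latter points form a continuous nondecreasing path from $\varepsilon L$ to $L$,
whose active coordinates are bounded away from zero. So we can choose points
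\[
\varepsilon L=d^0\le d^1\le\dots\le d^\ell=L
\]
on it with $d^{l+1}\le\alpha d^l$. Put $e^l=d^l+(l/\ell)\varepsilon^2L$. The
$e^l$ increase strictly in the active coordinates, and $e^l\le\alpha d^l$. A
point $e$ on the segment from $e^l$ to $e^{l+1}$ has $d^l\le e\le\alpha^2d^l$,
and hence $e\le\alpha^3K\Omega(e)$.

Let $\rho$ run through the polygon $0,e^0,\dots,e^\ell$, with constant velocity
on each side, and then stay at $e^\ell$. By spending long enough on each
successive side, we make every coordinate of $\rho$ concave. Let $s_0$ and $S$ be
the times at which $e^0$ and $e^\ell$ are reached. Then $\rho$ is subadditive,
$\rho(S)\ge L$, and
\begin{equation}\label{rho}
\rho(s)\le\alpha^3K\Omega(\rho(s))\qquad\mbox{for all }s\ge0.
\end{equation}

{\em Step 2: moves.}
For $a,b\in J$, the {\em move\/} from $a$ to $b$ is the function on $[0,2S]$ with
coordinates
\[
a_i+\mathop{\rm sign}(b_i-a_i)\,\min\{\rho_i(t),\,|b_i-a_i|\}.
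\]
It stays in $J$, and it equals $b$ as soon as $\rho(t)\ge|b-a|$, in particular on
$[S,2S]$. Its increments over a lag $s$ are at most $\rho(s)$, by subadditivity.

Choose a grid $s_0/2=\sigma_0<\sigma_1<\dots$, ending at $S$, with
$\rho(\sigma_{l+1})\le\alpha\rho(\sigma_l)$. For each $l$ and each coordinate
$j$, choose $a,b\in J$ with
\begin{equation}\label{pairs}
|a-b|\le\rho(\sigma_l),\qquad g_j(b)-g_j(a)=\Omega_j(\rho(\sigma_l)).
\end{equation}
Form a finite chain of consecutive moves that starts at $q$ and includes the move
from $a$ to $b$ for each chosen pair. Let $R$ be its total duration.

Put $T/2=3R+2S$. On $[0,T/2]$, let $\phi$ rest at $p$ for a time $R$, move from
$p$ to $q$, rest at $q$ for a time $R$, and then follow the chain. Extend $\phi$
to be even and $T$-periodic. The nonconstant portions of different moves are
separated by rests of length at least $S$, and $\rho(S)\ge L$. So the first
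inequality in~(\ref{signal}) holds.

{\em Step 3: the second inequality.}
As $\psi$ is even, $M(-s)=M(s)$, and it is enough to consider $s>0$.

Let $S\le s\le T/2$. Since $\phi=p$ on $[-R,R]$ and $\phi=q$ on $[R+S,2R+2S]$,
the values $p$ and $q$ occur at lag $s$. Hence $M(s)=g(p)-g(q)=\Omega(\rho(s))$,
and (\ref{rho}) applies.

Let $\sigma_l\le s\le\sigma_{l+1}$. The move belonging to~(\ref{pairs}) starts at
$a$ and is at $b$ after time $s$. Hence $M(s)\ge\Omega(\rho(\sigma_l))$, and
$\rho(s)\le\alpha\rho(\sigma_l)\le\alpha^4KM(s)$.

Let $0<s<s_0/2$, and choose an integer $l$ with $s_0/2\le ls\le s_0$. Then
$\rho(ls)=l\rho(s)$ and $M(ls)\le lM(s)$, so the inequality at $ls$ implies the
one at $s$. The Lemma is proved.

\subsection*{Constructing the Plant}

Apply the Lemma with $1<\mu<\lambda$. For a large parameter $\nu$, put
$N=\lceil2\nu T\rceil$. The dynamics of the plant will be the chain of lags
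\begin{equation}\label{chain}
\dot x_1=\nu(u-x_1),\qquad\dot x_l=\nu(x_{l-1}-x_l),\quad l=2,\dots,N,
\end{equation}
with $x_l\in\R^m$ and the coordinatewise order. This system is monotone and
stable, and each map $u\mapsto x_l$ has as its gain the identity matrix.

Let $\xi=(\xi_1,\dots,\xi_N)$ be the $T$-periodic response to the input $\psi$,
and write $\xi_0=\psi$. Then $\xi_l$ is the convolution of $\psi$ with a gamma
density of mean $l/\nu$ and variance $l/\nu^2$. Since $\psi$ is Lipschitz,
\begin{equation}\label{approx}
\xi_l(t)=\psi(t-l/\nu)+O(\nu^{-1/2}).
\end{equation}
Here and below, the implied constants depend on the signal, but not on $l$, $t$,
$s$ or $\nu$. So the state stores approximately two periods of the input.

Define $\Lambda(x)=\lambda K\,(\max_lx_l)^+$. This map is subadditive and
Lipschitz, and it vanishes when $x\le0$. Consider the compact set
\[
Z=\{(\xi(t),\phi(t)):t\in\R\}\cup\{(0,0)\}.
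\]
We claim that, for $\nu$ large enough,
\begin{equation}\label{compat}
y-y'\le\Lambda(x-x')\qquad\mbox{for all }(x,y),(x',y')\in Z.
\end{equation}

First let one of the two points be $(0,0)$. By~(\ref{approx}) and~(E),
\[
\Lambda(\xi(t))\ge\lambda K(g(p))^+-O(\nu^{-1/2})\ge\lambda q-O(\nu^{-1/2}).
\]
For large $\nu$, this gives $\Lambda_i(\xi(t))\ge q_i\ge\phi_i(t)$ if $q_i>0$. If
$q_i\le0$, the same conclusion follows from $\Lambda\ge0$. In the same way,
$\Lambda(-\xi(t))\ge-p\ge-\phi(t)$.

Now take two points of the periodic curve, at times $t+s$ and $t$ with
$0<|s|\le T/2$, and put $D(t,s)=\max_{1\le l\le N}(\xi_l(t+s)-\xi_l(t))$.
Inactive coordinates of $\phi$ are constant. So, by~(\ref{signal}), it suffices
to show that
\begin{equation}\label{need}
\lambda\,(KD(t,s))_i\ge\rho_i(|s|)\qquad\mbox{for active }i.
\end{equation}
We use two estimates:
\begin{eqnarray}
D(t,s)&\ge&M(s)-O(\nu^{-1/2}),\label{large}\\
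D(t,s)&\ge&|s|\left(M(s_0)/s_0-O(|s|)-O(\nu^{-1/2})\right).\label{small}
\end{eqnarray}
The first is immediate from~(\ref{approx}). For the second, fix a coordinate $j$.
Since $M(s_0)=M(-s_0)$, there is a $\tau\in[0,T)$ such that
\[
\psi_j(t-\tau)-\psi_j(t-\tau-s_0)=\mathop{\rm sign}(s)\,M_j(s_0).
\]
Put $l_1=\lceil\nu\tau\rceil$ and $l_2=l_1+\lceil\nu s_0\rceil$. Then $l_2\le N$
for large $\nu$. A maximum is at least an average, and the
equations~(\ref{chain}) telescope, so
\[
D(t,s)\ge\frac1{l_2-l_1}\sum_{l=l_1+1}^{l_2}\bigl(\xi_l(t+s)-\xi_l(t)\bigr)
=\frac{\nu}{\lceil\nu s_0\rceil}\int_t^{t+s}(\xi_{l_1}-\xi_{l_2})\,dt'.
\]
By~(\ref{approx}), the $j$th coordinate of the integrand is
$\mathop{\rm sign}(s)M_j(s_0)+O(|s|)+O(\nu^{-1/2})$. This proves~(\ref{small}).

For active $i$, the Lemma gives
$\lambda(KM(s_0))_i/s_0\ge(\lambda/\mu)\rho_i(s_0)/s_0$. This strictly exceeds
the slope of $\rho_i$ on $[0,s_0]$. By~(\ref{small}), there is therefore a
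$\sigma\in(0,s_0]$, independent of $\nu$, such that (\ref{need}) holds for
$|s|\le\sigma$ and all large $\nu$. For $\sigma\le|s|\le T/2$, we have
\[
\lambda(KM(s))_i-\rho_i(|s|)\ge(\lambda/\mu-1)\rho_i(\sigma)>0,
\]
so (\ref{large}) gives~(\ref{need}) for all large $\nu$. The
claim~(\ref{compat}) follows.

Fix such a $\nu$, and define the output map by McShane's formula:
\[
H(x)=\min_{(x',y')\in Z}\,\bigl(y'+\Lambda(x-x')\bigr).
\]
By~(\ref{compat}), $H(0)=0$ and $H(\xi(t))=\phi(t)$. By subadditivity,
$H(x)-H(x')\le\Lambda(x-x')$ for all $x,x'$. So $H$ is monotone and Lipschitz,
and (\ref{chain}) with output $H$ is a plant of gain $\lambda K$. Finally,
$g(H(\xi(t)))=\psi(t)$, so $\xi$ solves the closed loop with $r=0$. This
completes the proof of Theorem~1.

\subsection*{The Size of the Gap}

Fix $K$, and consider the gains $\kappa K$ with $\kappa>0$. Let $\kappa_0$ be the
infimum of the $\kappa$ for which the small-gain condition fails. Let $\kappa_*$
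be the infimum of the $\kappa$ for which, for some plant of gain $\kappa K$ and
some constant delay, a solution of~(\ref{loop}) fails to converge to zero. An
empty infimum is $+\infty$.

\begin{statement}{Corollary}
The margin $\kappa_*$ is the infimum of the $\kappa$ for which a box other than
$\{0\}$ is $\kappa K$-admissible, and
\[
\kappa_0\le\kappa_*\le2\kappa_0.
\]
For $m=1$ and $K=1$, these numbers are given by~(\ref{k0}) and~(\ref{kstar}), and
$\kappa_*/\kappa_0$ takes every value in $[1,2)$ as $g$ varies.
\end{statement}

The first assertion restates Theorem~1. For the second, write $k=\kappa Kg$.

Suppose that $J\ne\{0\}$ satisfies~(E) for $\kappa K$. After replacing $p$ by
$\min(p,0)$ and $q$ by $\max(q,0)$, we have $q\le k(p)$ and $p\ge k(q)$. The
iteration $(p,q)\mapsto(k(q),k(p))$ then produces a bounded increasing sequence
of boxes. The endpoints of the limit are fixed by $k\circ k$ and are not both
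zero. So the small-gain condition fails, and $\kappa_0\le\kappa_*$.

Conversely, let $k(k(y))=y\ne0$. Put $p=\min(y,k(y))$ and $q=\max(y,k(y))$. Then
$k(p)\ge q$ and $k(q)\le p$. So (E) holds for $\kappa K$, and
$L\le\kappa K\Omega_J(L)$. By~(\ref{ray}), the straight path shows that $J$ is
$2\kappa K$-admissible. Hence $\kappa_*\le2\kappa_0$.

When $m=1$, condition~(E) for $J\ne\{0\}$ forces $p<0<q$ and $g(p)>0>g(q)$, and
the path in~(P) covers $[0,L]$. This gives~(\ref{k0}) and~(\ref{kstar}).

For the last assertion, let $0<\eta\le1/2$. Let $G$ be the continuous function
that is affine on the intervals $[j+\frac12-\eta,\,j+\frac12+\eta]$,
$j\in{\mathbb Z}$, and equals the nearest integer elsewhere. Let $g$ be $-G$,
saturated at $\pm Q$ for any integer $Q\ge2$. We show that
\begin{equation}\label{round}
\kappa_0=\tfrac12+\eta,\qquad\kappa_*=1.
\end{equation}
The function $G$ is odd, and the least value of $q/G(q)$ over $G(q)>0$ is
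$\frac12+\eta$, attained at $q=\frac12+\eta$. Multiplying the two ratios
in~(\ref{k0}) gives the value of $\kappa_0$.

For $\kappa_*$, we use $G(a+1)=G(a)+1$. Take any pair $p,q$ in~(\ref{kstar}). If
$L\ge1$, then $\Omega_J(1)\le1$. If $L<1$, then $[q,p+1]$ lies in
$[\frac12-\eta,\frac12+\eta]$, where $G$ has slope at least one, so
\[
\Omega_J(L)=1-\bigl(G(p+1)-G(q)\bigr)\le L.
\]
In both cases, the third term of~(\ref{kstar}) is at least one. On the other
hand, take $q=-p=\frac12+\eta$. Then
$\Omega_J(\delta)\ge\min(1,\delta/(2\eta))\ge\delta$ for $\delta\le1$, and
$\Omega_J(\delta)\ge1+(\delta-1)/(2\eta)\ge\delta$ for $1\le\delta\le L$. All
three terms are then at most one. This proves~(\ref{round}) and the Corollary.

So rounding halves the small-gain estimate but leaves the true margin equal to
that of unit linear feedback. For $\frac12+\eta<\kappa<1$, the map $\kappa g$ has
the superattracting cycle $\{\kappa,-\kappa\}$. Yet no plant of gain $\kappa$
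oscillates, whatever its dimension and whatever the constant delay. In
particular, the question in \cite{remark,AS08}, whether failure of the small-gain
condition yields periodic orbits for large delays, has a negative answer in that
generality.

\subsection*{Linear Systems}

The plants built above have a nonlinear output map, and one may ask how much
changes if only linear plants are allowed. We take $m=1$, $K=1$, and allow
distributed delays. Bounded motions on $\R$ then solve
\begin{equation}\label{conv}
y(t)=\kappa\int_0^\infty W(s)\,g(y(t-s))\,ds,
\end{equation}
where $W$ is a probability density. Let $\klin$ be the infimum of the $\kappa$
for which (\ref{conv}) has a nonzero bounded solution for some $W$. Such
solutions are uniformly continuous, and convolution with $\kappa W$
satisfies~(\ref{onesided}) with gain $\kappa$. So the proof of Theorem~1(a)
applies, and $\klin\ge\kappa_*$.

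In the other direction, it suffices to replace the maximum in~(\ref{k0}) by a
sum. Periodic solutions for a uniform kernel were studied in \cite{CDM}, for odd
feedback, and in \cite{GH}, using a barrier obtained from the linearization at
zero. Here we assume neither oddness nor instability of zero.

\begin{statement}{Theorem 2}
Let $p<0<q$, $g(p)>0>g(q)$, and
\[
\kappa>\frac q{g(p)}+\frac p{g(q)}.
\]
Let $w$ be an even probability density, supported in $[-1,1]$ and nonincreasing
on $[0,1]$. Then for every $r\ge5$, equation~(\ref{conv}) with $W(s)=w(s-r)$ has
a nonconstant $2r$-periodic solution. Consequently,
$\kappa_*\le\klin\le2\kappa_0$.
\end{statement}

Let ${\cal C}$ be the closed convex set of continuous, even, $2r$-periodic
functions that are nonincreasing on $[0,r]$. If $y\in{\cal C}$ and $z(t)=y(t-r)$,
then $z(t)=y(r-|t|)$ for $|t|\le r$, and so $g(z)\in{\cal C}$.

Convolution with $w$ preserves ${\cal C}$. Indeed, $w$ is a mixture of uniform
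densities on intervals $[-\tau,\tau]$ with $\tau\le1$. For $v\in{\cal C}$ and
$0\le t\le r$, the derivative of $\int_{t-\tau}^{t+\tau}v$ is
$v(t+\tau)-v(t-\tau)$. This is nonpositive, because $t+\tau$ is at least as far
from $2r{\mathbb Z}$ as $t-\tau$ is.

Put $a=q/(\kappa g(p))$ and $b=p/(\kappa g(q))$, so that $a,b>0$ and $a+b<1$.
Choose $d\in(-1,1)$ with $\int_d^1w=b$, and set
\[
t_1=\frac{1-d}2,\qquad t_2=\frac{1+d}2,\qquad q'=\frac{1-b}{a}\,q>q.
\]
Let $c(t)=\cos(\pi t/r)$. Take a continuous function $\chi:\R\to[0,\chi_0]$ that
equals $\chi_0$ on $(-\infty,q]$ and vanishes on $[q',\infty)$, where
$\chi_0c(t_1)>q+\kappa\sup|g|$. The map
\[
y\mapsto\kappa\,w*g(z)+\chi(y(t_1))\,c
\]
sends ${\cal C}$ continuously into a compact subset of ${\cal C}$. By Schauder's
theorem it has a fixed point $y$. Writing $\bar\chi=\chi(y(t_1))\ge0$, we have
\begin{equation}\label{forced}
y=\kappa\,w*g(z)+\bar\chi c,\qquad z=\kappa\,w*g(y)-\bar\chi c.
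\end{equation}
The choice of $\chi_0$ excludes $y(t_1)\le q$. So $y\ge q$ on $[-t_1,t_1]$. It
remains to show that $\bar\chi=0$.

Let $t_0=(r-1)/2\ge2$, and note that $c\ge0$ on $[-t_0,t_0]$. If $y(t_0)<0$, then
$z<0$ on $[-t_0-1,t_0+1]$, and (\ref{forced}) gives $y(t_0)\ge0$, a
contradiction. In the same way, $z(t_0)>0$ is impossible. Hence $y\ge0\ge z$ on
$[-2,2]$, and $g(y)\le0\le g(z)$ there.

For $s\in[d,1]$ we have $|t_2-s|\le t_1$. Therefore
\[
z(t_2)\le\kappa g(q)\int_d^1w=p,
\]
and so $z\le p$ on $[-t_2,t_2]$. For $s\in[-d,1]$ we have $|t_1-s|\le t_2$.
Therefore
\[
y(t_1)\ge\kappa g(p)\int_{-d}^1w=\kappa g(p)(1-b)=q'.
\]
Thus $\bar\chi=0$, and $y$ solves~(\ref{conv}). It takes both signs, so it is not
constant. Theorem~2 is proved.

The sum in Theorem~2 cannot be improved for dead zones. Suppose that $g=0$ on
$[p,q]$, where $p<0<q$, and that $-g_-\le g\le g_+$ with $g_\pm>0$. We claim that
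\begin{equation}\label{dead}
\klin\ge\kappa_1:=q/g_++|p|/g_-.
\end{equation}
Let $y$ be a bounded solution of~(\ref{conv}) with $\kappa<\kappa_1$, and
consider the continuous function
\[
\gamma(s)=\sup\{y(t)/g_+-y(t')/g_-:\ |t-t'|\le s\}.
\]
Since $-\kappa g_-\le y\le\kappa g_+$, we have $\gamma(0)\le\kappa$. Suppose that
$\gamma(s)<\kappa_1$. Then $g(y)$ cannot take strictly opposite signs at times at
most $s$ apart. So $g(y(t))/g_+-g(y(t'))/g_-\le1$ at such times, and
(\ref{conv}) gives $\gamma(s)\le\kappa$. By continuity, $\gamma(s)\le\kappa$ for
all $s$. Hence $\sup y<q$ or $\inf y>p$. In the first case $g(y)\ge0$, so
$0\le y<q$, so $g(y)=0$ and $y=0$. The second case is symmetric, and
(\ref{dead}) follows.

The three margins can all be different. Let $g$ equal $2$ on $(-\infty,-1-\eta]$,
$0$ on $[-1,2]$ and $-1$ on $[2+\eta,\infty)$, and be affine in between. Every
box in~(\ref{kstar}) has $L>3$ and $\Omega_J(3)\le2$. The box $[-1-\eta,2+\eta]$
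has $\Omega_J(\delta)\ge2\min(1,\delta/\eta)$. Together with~(\ref{k0}),
(\ref{dead}) and Theorem~2, this gives, as $\eta\to0$,
\[
\kappa_0\to1,\qquad\kappa_*\to3/2,\qquad\klin\to2.
\]

\section*{Concluding Remarks}

The improvement over the small-gain theorem depends on invariance under all real
time shifts, and it is lost if delays may vary. Let $m=1$, $K=1$ and
$\kappa>\kappa_0$, and choose $p<0<q$ with $\kappa g(p)>q$ and $\kappa g(q)<p$.
The sampled loop $\dot y=-y+\kappa g(y(T\lfloor t/T\rfloor))$ has a bounded
sawtooth delay. Its samples obey $y\mapsto e^{-T}y+(1-e^{-T})\kappa g(y)$. For
large $T$, samples starting at $p$ alternate forever between values $\le p$ and
values $\ge q$. So no test that also covers such delays can go beyond $\kappa_0$.
The gap between $\kappa_0$ and $\kappa_*$ is the price of allowing the delay to
change.

The derivation of~(P) needs only the two-sided bound~(\ref{gain}), and
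monotonicity of the plant or of $g$ plays no role in it. For one channel, the
inequality $K\Omega_\R(\delta)<\delta$ for a single $\delta>0$ therefore forces
$\sup y-\inf y<\delta$ along every bounded solution on $\R$. This may be compared
with the Cauchy gains of~\cite{cauchy}, where the gain is tested only at the full
amplitude.

Some questions remain. We have not decided what happens at $\kappa=\kappa_*$
itself, nor whether the periodic orbits of Theorem~1 can be made attracting. For
linear plants we have only given bounds, sharp for dead zones, and the upper
bound uses a distributed delay. It would be interesting to have a formula for
$\klin$, and to know whether a gain above $2\kappa_0$ makes {\em every\/} linear
monotone plant oscillate for some delay.

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck, Lipschitz bounds for solutions of
quasilinear parabolic equations in one space variable,
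{\em J. Differential Equations\/} 246 (2009).

\bibitem{AS03} D. Angeli and E.D. Sontag, Monotone control systems,
{\em IEEE Trans. Automat. Control\/} 48 (2003), 1684--1698.

\bibitem{AS08} D. Angeli and E.D. Sontag, Oscillations in I/O monotone systems
under negative feedback, {\em IEEE Trans. Automat. Control\/} 53 (2008);
arXiv:q-bio/0701018.

\bibitem{BN} H. Berestycki and L. Nirenberg, On the method of moving planes and
the sliding method, {\em Bol. Soc. Brasil. Mat.\/} 22 (1991), 1--37.

\bibitem{BC} S. Boyd and L.O. Chua, Fading memory and the problem of
approximating nonlinear operators with Volterra series,
{\em IEEE Trans. Circuits Systems\/} 32 (1985), 1150--1161.

\bibitem{CDM} S.-N. Chow, O. Diekmann and J. Mallet-Paret, Stability,
multiplicity and global continuation of symmetric periodic solutions of a
nonlinear Volterra integral equation, {\em Japan J. Appl. Math.\/} 2 (1985).

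\bibitem{DO} M.A. Dahleh and Y. Ohta, A necessary and sufficient condition for
robust BIBO stability, {\em Systems Control Lett.\/} 11 (1988), 271--275.

\bibitem{DRW} S. Dashkovskiy, B.S. R\"uffer and F.R. Wirth, An ISS small gain
theorem for general networks, {\em Math. Control Signals Systems\/} 19 (2007),
93--122.

\bibitem{enciso} G.A. Enciso, A dichotomy for a class of cyclic delay systems,
{\em Math. Biosci.\/} 208 (2007); arXiv:q-bio/0601015.

\bibitem{ESS} G.A. Enciso, H.L. Smith and E.D. Sontag, Nonmonotone systems
decomposable into monotone systems with negative feedback,
{\em J. Differential Equations\/} 224 (2006), 205--227.

\bibitem{ES} G.A. Enciso and E.D. Sontag, Global attractivity, I/O monotone
small-gain theorems, and biological delay systems,
{\em Discrete Contin. Dyn. Syst.\/} 14 (2006), 549--578.

\bibitem{GH} Q. Griette and F. Herrera, Slowly oscillating periodic solutions in
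a nonlinear Volterra equation with non-symmetric feedback, arXiv:2506.09564.

\bibitem{IS} A.F. Ivanov and A.N. Sharkovsky, Oscillations in singularly
perturbed delay equations, {\em Dynamics Reported (N.S.)\/} 1, Springer, 1992.

\bibitem{MPN} J. Mallet-Paret and R.D. Nussbaum, Global continuation and
asymptotic behaviour for periodic solutions of a differential-delay equation,
{\em Ann. Mat. Pura Appl.\/} 145 (1986), 33--128.

\bibitem{McS} E.J. McShane, Extension of range of functions,
{\em Bull. Amer. Math. Soc.\/} 40 (1934), 837--842.

\bibitem{cauchy} E.D. Sontag, Asymptotic amplitudes and Cauchy gains: a
small-gain principle and an application to inhibitory biological feedback,
{\em Systems Control Lett.\/} 47 (2002); arXiv:math/0112232.

\bibitem{remark} E.D. Sontag, A remark on monotone I/O systems,
arXiv:math/0503311 (2005).

\end{thebibliography}

\end{document}
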